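# Near-Linear Lower Bounds for Distributed Sketching of Matching Size and Vertex-Deletion Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed sketching model, each vertex of an $n$-vertex graph sees its neighbors and a public random string, and sends one message to a referee. Connectivity, cut sparsification and $(\Delta+1)$-coloring need only $\mathrm{polylog}(n)$ bits per vertex, while finding a maximal matching or a maximal independent set needs $n^{1/2-o(1)}$. The latter bounds rely on the referee having to output a large solution. They leave open whether it can *estimate* the optimum.

We show that estimation is hard for two entire classes of problems. For every non-trivial hereditary property, approximating the number of vertex deletions needed to reach the property within any constant factor requires $\widetilde\Omega(n)$ bits per vertex. Also, every graph parameter that is additive over disjoint unions and Lipschitz under vertex deletion is either a multiple of the number of vertices, or requires $\widetilde\Omega(n)$ bits to estimate within $\pm\varepsilon n$ for some constant $\varepsilon>0$. For matching size and vertex cover size we determine the tradeoff when $\alpha\le n^{1/6}/\log^3 n$: an $\alpha$-approximation takes $\widetilde\Theta(n/\alpha^4)$ bits per vertex.

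The lower bounds apply to arbitrary, possibly non-linear, one-round protocols. We prove that adding a small set of randomly connected vertices makes the acceptance probability of any such protocol a smooth function of the remaining graph, and then defeat smooth functions by matching moments.

## 1 Introduction

We study graph problems in the following setting. There is a player at every vertex of a graph $G$, who knows the IDs of that vertex and its neighbors. The players share public coins and simultaneously send one message each, a *sketch*, to a referee. The referee has no other access to $G$ and must answer a question about it. The cost is the length of the longest sketch, and $n$ bits always suffice.

Every edge is seen by two players, so contributions to different sketches can be made to cancel. This is how spanning forests [1] and cut sparsifiers [2] are computed from polylogarithmic sketches. In the other direction, Assadi, Kol and Oshman [6] proved that maximal matching and maximal independent set require $n^{1/2-o(1)}$ bits. They showed that the messages must reveal many edges of a hidden matching, but cannot.

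Such an argument does not apply when the answer is one number. Nor does the standard method for decision problems, which divides the vertices between two parties. If each party announces the matching number of the edges it sees, the larger value is already a 2-approximation. To our knowledge, it was open whether polylogarithmic sketches can approximate the matching size within a large constant factor.

There is a broader question behind this one. The referee can cheaply compute how many *edges* must be deleted to make $G$ edgeless or acyclic, from the degrees and a spanning forest. Is there any property for which it can approximate the number of *vertices* that must be deleted?

### 1.1 Our Contributions

For hereditary properties the answer is no. A graph property $\mathcal P$ is *hereditary* if it is closed under induced subgraphs. It is *non-trivial* if it holds for infinitely many graphs but not for all graphs. Let $\mathrm{del}_{\mathcal P}(G)$ be the least number of vertices whose removal leaves a graph in $\mathcal P$.

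**Result 1.** *For every non-trivial hereditary property $\mathcal P$ and every $1\le\alpha\le n^{1/6}/\log^3 n$, any public-coin protocol that $\alpha$-approximates $\mathrm{del}_{\mathcal P}$ needs sketches of $\Omega\big(n/(\alpha^4\log^6 n)\big)$ bits.*

This is the class of problems that Lewis and Yannakakis [13] proved NP-hard. It includes vertex cover, feedback vertex set, odd cycle transversal, and deletion to planar, chordal or cluster graphs. For all of them and any constant $\alpha$, sending the whole neighborhood is optimal up to polylogarithmic factors.

Our second result is a dichotomy. A real-valued graph parameter $f$ is *additive* if its value on a disjoint union is the sum of its values on the parts. It is *Lipschitz* if deleting a vertex changes it by at most a constant.

**Result 2.** *Let $f$ be additive and Lipschitz. Either $f(G)$ is a fixed multiple of $|V(G)|$, or there is $\varepsilon>0$ such that estimating $f$ within $\pm\varepsilon n$ needs sketches of $\Omega(n/\log^6 n)$ bits.*

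Examples are the independence number, the rank of the adjacency matrix, the clique cover number, and the maximum number of vertex-disjoint cycles. Passing to the complement graph gives the same bound for the clique number and the chromatic number. Neither hypothesis can be dropped. The number of components is additive, the average degree is Lipschitz, and both have polylogarithmic sketches.

Finally, the exponent 4 in Result 1 cannot be improved in general.

**Result 3.** *For $1\le\alpha\le n^{1/6}/\log^3 n$, the sketch size needed to $\alpha$-approximate the size of a maximum matching, or of a minimum vertex cover, is $\widetilde\Theta(n/\alpha^4)$.*

The protocol in Result 3 only reports sampled edges. So in this range, cancellation saves at most polylogarithmic factors. A maximal matching gives a 2-approximation, so Result 3 also raises the matching bound of [6] to $\widetilde\Omega(n)$. We do not determine the tradeoff for larger $\alpha$.

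### 1.2 Our Techniques

All our lower bounds come from one gap problem: after the removal of $n/\alpha$ vertices, is the graph a large matching, or is it edgeless?

As in [6], we hide a sparse graph, the *core*, by joining it to a small set of *public* vertices. The analysis in [6] charges the public players for their entire messages. We cannot afford this, since a single bit could reveal our answer. Instead, we also put random edges between public vertices. A few core vertices and many public ones then span an almost uniformly random matrix, which the players cannot compress.

The players can still learn many core edges by sampling. We therefore prove that they cannot learn much about *high-order interactions*. Make $k\approx\log n$ disjoint local changes to the core, each of which can be switched on or off. We show that the alternating sum of the $2^k$ acceptance probabilities is at most $2^{-k}$.

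To prove this, we give each change its own team of players. The teams are independent once the edges between them are fixed. However, one team can see where another team's core vertices are, so they might all learn their changes on the same rare event. We rule this out by making every player send a message for each role it could have.

In the core, each of $\Theta(n)$ vertices has about $\alpha$ edges. Each edge leads either to a private leaf or to a hub of degree about $\alpha^2$. Smoothness implies that the acceptance probability is nearly a low-degree polynomial in the rate at which one vertex uses leaves. We can then give the two cases leaf distributions with equal low moments. In one case half of these vertices have a single leaf, and in the other almost all have none.

This also explains the exponent. With $n/\alpha$ public vertices, $b$-bit sketches reveal about $b\alpha/n$ bits per core edge, and the leaves of a vertex are hidden by $\alpha\cdot\alpha^2$ core edges.

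### 1.3 Related Work

The model goes back to Becker et al. [8] and is the one-round broadcast congested clique. The closest work is [6] and its multi-round extension by Assadi, Kol and Zhang [7], which gives $\Omega(n^{1/20^{r+1}})$ bits for finding a constant-factor matching in $r$ rounds. Both concern search problems. Known bounds for decision problems include subgraph detection [11], the $\Omega(\log^3 n)$ bound for connectivity [20], and polynomial bounds for connectivity with tiny error [16]. The coloring sketch is from [3].

In dynamic streams, Assadi, Khanna and Li [4] $\alpha$-approximate the matching size in $\widetilde O(n^2/\alpha^4)$ space. They prove lower bounds of $\Omega(n/\alpha^2)$, and of $n^{2-O(\varepsilon)}$ when $\alpha=1+\varepsilon$. Dynamic streaming lower bounds, including those for finding matchings [5, 10], constrain only *linear* distributed sketches.

We use several earlier ideas. Hiding an entry inside a random submatrix appears in the work of Dark and Konrad [10]. Moment matching is standard for support size estimation [15, 19]. Related indistinguishability arguments for matching size are known for edge samples [12] and for non-adaptive queries [18], where dummy vertices serve to hide degrees. Our reduction follows [13] in using Ramsey's theorem and a smallest obstruction. Our protocol combines the peeling of Parnas and Ron [14] with vertex sampling as in [4].

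## 2 Notation and Preliminaries

We write $\mu(G)$ and $\mathrm{vc}(G)$ for the matching and vertex cover numbers, so $\mu\le\mathrm{vc}\le2\mu$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in $n$, which is always assumed large. The logarithm $\log$ is binary, and information is measured in nats.

### 2.1 Communication Model

The input of a vertex consists of $n$, its ID, and the IDs of its neighbors. Its message is an arbitrary function of this input and the public coins. We may assume all messages have the same length $b$. A protocol must succeed on every graph with probability at least $2/3$. An *$\alpha$-approximation* of a value $v$ is a number in $[v/\alpha,v]$.

### 2.2 Polynomial Approximation

We use Whitney's theorem, with Sendov's constant, and Markov's inequality for polynomials.

**Proposition 2.1** ([17]). *Let $g$ be continuous on $[0,1]$. Suppose $\big|\sum_{i=0}^k(-1)^i\binom ki g(\theta+ih)\big|\le\delta$ whenever $0\le\theta\le\theta+kh\le1$. Then some polynomial of degree less than $k$ is within $6\delta$ of $g$ on $[0,1]$.*

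**Fact 2.2** (Markov). *If a polynomial of degree at most $\Delta$ is bounded in absolute value by $\delta$ on $[0,1]$, then its derivative is bounded there by $2\Delta^2\delta$.*

The next proposition supplies the moment matching.

**Proposition 2.3.** *For $k\ge2$ there are $t_0,\dots,t_k\in[k^{-2},1]$ and reals $\lambda_0,\dots,\lambda_k$ with $\sum_i|\lambda_i|\le9$ such that every polynomial $P$ of degree at most $k$ satisfies*
$$P'(0)=\sum_i\lambda_i\,\frac{P(t_i)-P(0)}{t_i}.$$

*Proof.* Let $T$ be the Chebyshev polynomial of degree $k$, rescaled to $[k^{-2},1]$. Let $t_0<\dots<t_k$ be the points where it alternates between $\pm1$. Lagrange interpolation gives weights with $R(0)=\sum_i\lambda_iR(t_i)$ whenever $\deg R\le k$. The weights alternate in sign because $0<t_0$. Hence
$$\sum_i|\lambda_i|=|T(0)|\le\Big(\frac{k+1}{k-1}\Big)^k\le9.$$
Now take $R(x)=(P(x)-P(0))/x$. ∎

### 2.3 Basic Information Theory Facts

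We use the chain rule and data processing freely; see [9]. Put $\mathrm{Hel}^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2$.

**Fact 2.4.**

1. *If $A$ and $C$ are independent, then $\mathbb I(A;B)\le\mathbb I(A;B\mid C)$. Hence, for independent $A_1,\dots,A_r$,*
$$\textstyle\sum_i\mathbb I(A_i;B)\le\mathbb I(A_1,\dots,A_r;B)\le\sum_i\mathbb I(A_i;B\mid A_{-i}).$$
2. *If $Q$ is a product distribution, then $\mathrm{KL}(P\|Q)\ge\sum_i\mathrm{KL}(P_i\|Q_i)$.*
3. *$\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$ and $\mathrm{Hel}^2(P,Q)\le\mathrm{KL}(P\|Q)$.*
4. *$\mathrm{Hel}$ is a metric that does not increase under data processing, and $\mathrm{Hel}^2$ is subadditive over product distributions.*
5. *If $z$ is a uniform bit and $B$ has law $P_z$ given $z$, then $\mathbb I(z;B)\le\mathrm{Hel}^2(P_0,P_1)$.*

For the last item, bounding KL by $\chi^2$ gives $\mathbb I(z;B)\le\frac12\sum(P_0-P_1)^2/(P_0+P_1)$, which is at most $\mathrm{Hel}^2(P_0,P_1)$.

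## 3 A Lower Bound for Detecting a Hidden Matching

In this section graphs are bipartite, with $n$ *rows* and $n$ *columns*. An *entry* is a pair consisting of a row and a column.

**Theorem 1.** *There is a constant $c>0$ such that for every $1\le\alpha\le n^{1/6}/\log^2 n$ there are distributions $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ with the following properties.*

1. *With probability $1-o(1)$, a graph $G\sim\mathcal D_{\rm no}$ has a set $K$ of at most $n/\alpha$ vertices such that $G-K$ has no edges.*
2. *With probability $1-o(1)$, a graph $G\sim\mathcal D_{\rm yes}$ has a set $K$ of at most $n/\alpha$ vertices such that $G-K$ consists of isolated vertices and at least $n/60$ isolated edges.*
3. *For any public-coin protocol with $b\le cn/(\alpha^4\log^6n)$, the probabilities of accepting under $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$ differ by $O(1/n)$.*

### 3.1 A Pair of Hard Distributions

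Set
$$k=\lceil3\log n\rceil,\quad a=\lceil10\alpha\rceil,\quad\Delta=ak^2,\quad d=a\Delta,\quad\ell=\Big\lfloor\frac n{2akd}\Big\rfloor,\quad m=2kd\ell\le\frac na.$$
Choose a prime $q$ such that $N=dq$ lies in $[n/20,n/10]$. Note that $q\ge d\ge\Delta$.

A *core* is a bipartite graph $H$ with $n-m$ rows and $n-m$ columns. The *masked graph* $G(H)$ is sampled as follows. Add $m$ *public* rows and $m$ *public* columns. Call an entry *public* if at least one of its endpoints is public, and make each public entry an edge independently with probability $1/k$. Finally, assign row IDs and column IDs by independent uniform bijections, jointly denoted $\sigma$.

Our cores come from a fixed *base graph*. Its $N$ rows are the pairs $(y,e)\in\{0,\dots,d-1\}\times\mathbb F_q$. Its $N/a$ columns, called *hubs*, are the pairs in $\{0,\dots,\Delta-1\}\times\mathbb F_q$. Row $(y,e)$ is adjacent to the hub $(x,xy+e)$ for each $x$. Rows have degree $\Delta$, hubs have degree $d$, and two rows share at most one hub.

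To *detach* an edge $(u,j)$ is to replace it by an edge from $u$ to a new column of degree one, a *leaf*. Take $t_i$ and $\lambda_i$ from Proposition 2.3, and put $\beta_i=|\lambda_i|/(2\Delta t_i)$. Then
$$\sum_i\beta_i\le\frac{4.5}a<\frac12\qquad\text{and}\qquad\sum_i\beta_i\Delta t_i\le4.5.$$

> **Distributions $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$.**
>
> 1. Each row of the base graph independently follows the rule for its distribution.
>    - *Yes rule.* With probability $1/2$, detach one uniformly random edge. For each $i$ with $\lambda_i<0$, with probability $\beta_i$ become *exceptional at rate $t_i$*, which means detaching each edge independently with probability $t_i$. With the remaining probability, do nothing.
>    - *No rule.* For each $i$ with $\lambda_i>0$, with probability $\beta_i$ become exceptional at rate $t_i$. With the remaining probability, do nothing.
> 2. Pad the result with isolated vertices to obtain a core $H$. If there are more than $7N$ leaves, let $H$ be edgeless instead.
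> 3. Output $G(H)$.

Since $m+N/a+7N\le0.81n$, the core always has at least $\Delta$ isolated columns.

**Claim 3.1.** *If each base row follows either rule, there are at most $6N$ leaves with probability at least $1-n^{-3}$. Moreover, parts 1 and 2 of Theorem 1 hold.*

*Proof.* A row creates at most $\Delta$ leaves, and at most 5 in expectation. By Hoeffding's inequality, there are more than $6N$ with probability at most $\exp(-2N/\Delta^2)\le n^{-3}$.

Let $K$ consist of the public vertices, the hubs and the exceptional rows. With probability $1-o(1)$ at most $5N/a$ rows are exceptional, and then $|K|\le2n/a+6N/a\le n/\alpha$. The only edges of $G-K$ join a row that detached a single edge to its leaf. There are none under $\mathcal D_{\rm no}$. Under $\mathcal D_{\rm yes}$ there are at least $N/3\ge n/60$ with probability $1-o(1)$. ∎

### 3.2 The Acceptance Probability Is Smooth

By averaging, it suffices to prove part 3 for a deterministic protocol. Fix one, and let $F(H)$ be the probability that it accepts $G(H)$. Because IDs are random, $F(H)$ is unchanged by permuting the rows or the columns of $H$.

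We have $k\Delta/\ell=O(\alpha^4\log^6n/n)$ and $d\ln n=O(\alpha^2\log^3n)$. By taking $c$ small, we may therefore assume that
$$k\Delta\,(b+d\ln n)\le c_0\ell\tag{1}$$
for an absolute constant $c_0>0$ as small as we wish.

**Lemma 3.2.** *Let $H$ be a core with at least $\Delta$ isolated columns, and let $u$ be a row. Let $J_1,\dots,J_k$ be disjoint sets of neighbors of $u$ whose union $J$ has size at most $\Delta$. Suppose the* crowds *$C_j=N_H(j)\setminus\{u\}$, for $j\in J$, are pairwise disjoint and have size at most $d$.*

*For $y\in\{0,1\}^k$, obtain $H_y$ by detaching $(u,j)$ for all $j\in\bigcup_{i:y_i=1}J_i$, using isolated columns as the leaves. Then*
$$\Big|\sum_{y}(-1)^{|y|}F(H_y)\Big|\le2^{-k}.$$

We prove this in three steps. We first split the alternating sum among independent teams. We then analyze a single crowd, and finally $k$ crowds together.

Pair each $j\in J$ with its own isolated column, and call the two columns $j^0$ and $j^1$. For $s,z\in\{0,1\}^J$, let $H[s,z]$ be the core in which $u$ is joined to $j^{s_j}$ and the crowd $C_j$ is joined to $j^{z_j}$. If $s\oplus z$ is the indicator of $\bigcup_{i:y_i=1}J_i$, then $H[s,z]$ is isomorphic to $H_y$. Write $s^i$ and $z^i$ for the restrictions to $J_i$.

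Divide the public rows and the public columns into $k$ parts of size $2d\ell$ each. *Team $i$* consists of the $i$th parts, together with $j^0$, $j^1$ and $C_j$ for all $j\in J_i$. The teams are disjoint, and $u$ belongs to none of them.

Let $\omega$ consist of $\sigma$ and all public entries whose endpoints are not in the same team. Let $\Pi_i$ list the messages of team $i$, except that each column $j^0,j^1$ contributes *two* messages: the one it sends if adjacent to $u$, and the one it sends otherwise. Given $\omega$, the list $\Pi_i$ depends only on $z^i$ and the public entries inside team $i$. For uniform $z$, define
$$I_i(\omega)=\mathbb I(z^i;\Pi_i),$$
computed with $\omega$ fixed.

**Lemma 3.3.** $\displaystyle\Big|\sum_y(-1)^{|y|}F(H_y)\Big|\le\Big(8^k\,\mathbb E_\omega\prod_iI_i(\omega)\Big)^{1/2}.$

*Proof.* Fix $\omega$ and $s$. The messages of players outside the teams are now fixed, so acceptance is a $\{0,1\}$-valued function of $(\Pi_1,\dots,\Pi_k)$. For each $z$ these lists are independent, and we denote their laws by $T_i(z^i)$.

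The conditional alternating sum is the integral of this function against $\bigotimes_i\big(T_i(s^i)-T_i(\bar s^i)\big)$, where the bar denotes complement. Its absolute value is thus at most $\prod_i\|T_i(s^i)-T_i(\bar s^i)\|_1$.

Average over uniform $s$, whose parts $s^i$ are independent. Comparing both laws with the average of $T_i$, Fact 2.4(3) gives
$$\mathbb E_{s^i}\|T_i(s^i)-T_i(\bar s^i)\|_1\le\sqrt{8I_i(\omega)}.$$
Averaging over $\omega$ and applying Jensen's inequality finishes the proof. ∎

The next lemma says that planting a crowd at random positions of a column changes the messages very little.

**Lemma 3.4.** *Let $Y$ be an array of independent random variables, each equal to a symbol $\gamma$ with probability $p$. Partition its indices into at most $d$ sets $Z_r$, each of size between $\ell_0$ and $n$. Let $\Pi$ be a randomized function of $Y$, with law $Q$.*

*For $x\in\prod_rZ_r$, let $Q_x$ be the law of $\Pi$ conditioned on $Y_{x_r}=\gamma$ for all $r$. Then, for uniform $x$,*
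$$\mathbb E_x\,\mathrm{Hel}^2(Q_x,Q)\le\frac{20}{p\ell_0}\big(\mathbb I(Y;\Pi)+d\ln n\big).$$

*Proof.* Let $Y^r$ be the part of $Y$ indexed by $Z_r$, and let $N_r$ count its occurrences of $\gamma$. We compare two laws of $(x,Y)$:

- Under $A$, choose $x$ uniformly and condition $Y$ as in the statement.
- Under $B$, sample $Y$ without conditioning. Then choose each $x_r$ uniformly among the occurrences of $\gamma$ in $Y^r$, or uniformly in $Z_r$ if there are none.

Both laws are products over $r$. In the $r$th factor, $A$ has density $N_r/(p|Z_r|)$ with respect to $B$. Hence
$$\mathrm{Hel}^2(A,B)\le\sum_r\mathbb E_B\Big(\frac{N_r}{p|Z_r|}-1\Big)^2\le\frac d{p\ell_0}.$$
Under $B$, the tuple $x$ is uniform by symmetry and $\Pi$ has law $Q$. Fact 2.4(3) and (4) now give
$$\mathbb E_x\,\mathrm{Hel}^2(Q_x,Q)\le\frac{2d}{p\ell_0}+2\,\mathbb I_B(x;\Pi).\tag{2}$$

We work under $B$ from here on. Put $W_r=(\Pi,Y^{<r},N_r)$. Since $x_{<r}$ is generated from $Y^{<r}$ by independent randomness, the chain rule gives $\mathbb I(x;\Pi)\le\sum_r\mathbb I(x_r;W_r)$.

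Fix a value of $W_r$ with $N_r\ge1$. For $v\in Z_r$, let $p_v$ be the conditional probability that $Y_v=\gamma$. Then $\sum_vp_v=N_r$, and $x_r$ has conditional law $\nu=(p_v/N_r)_v$. Using Fact 2.4(2) and the inequality $\xi\ln(\xi/\eta)\ge\xi-\eta$, we get
$$\begin{aligned}\mathrm{KL}\big(Y^r|W_r\,\big\|\,Y^r\big)&\ge\sum_v\Big(p_v\ln\frac{p_v}p-p_v+p\Big)\\&=N_r\,\mathrm{KL}(\nu\|\mathrm{unif})+\Big(N_r\ln\frac{N_r}{p|Z_r|}-N_r+p|Z_r|\Big)\\&\ge N_r\,\mathrm{KL}(\nu\|\mathrm{unif}).\end{aligned}$$
By Chebyshev's inequality, $N_r<p|Z_r|/2$ has probability at most $4/(p\ell_0)$. On that event we bound the divergence of $x_r$ from uniform by $\ln n$. Therefore
$$\mathbb I(x_r;W_r)\le\frac2{p\ell_0}\,\mathbb I(Y^r;W_r)+\frac{4\ln n}{p\ell_0}\le\frac2{p\ell_0}\big(\mathbb I(Y^r;\Pi\mid Y^{<r})+4\ln n\big).$$
Sum over $r$ and substitute in (2). ∎

We now bound the product in Lemma 3.3. Its factors all depend on $\omega$, so it is not enough to bound their expectations separately.

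**Lemma 3.5.** $\mathbb E_\omega\prod_iI_i(\omega)\le32^{-k}$.

*Proof.* **Step 1: One crowd per team.** For $j\in J_i$, give each row of $C_j$ a *row cell*, consisting of itself and $\ell-1$ public rows of team $i$. Choose these cells disjoint for different rows of $C_j$. Give $j$ a *column cell*, consisting of $(j^0,j^1)$ and $d\ell-1$ disjoint ordered pairs of public columns of team $i$. The *box* of $j$ is the set of entries between its row cells and its column cell.

By Fact 2.4(1), $I_i(\omega)$ is at most a sum over $j\in J_i$. The $j$th term is the information that $\Pi_i$ gives about $z_j$, conditioned on the other bits of $z^i$ and on the team's public entries outside the box of $j$.

Multiply these $k$ sums. The additional conditioning variables are independent across teams given $\omega$. We thus obtain at most $\Delta^k$ terms, one for each $(j_1,\dots,j_k)\in\prod_iJ_i$, of the form $\mathbb E\prod_i\iota_i$. Here $\iota_i=\mathbb I(z_{j_i};\Pi_i)$ is computed with the following fixed: $\sigma$, the bits of $z$ other than $z_{j_1},\dots,z_{j_k}$, and the public entries outside the $k$ boxes. It suffices to prove
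$$\mathbb E\prod_i\iota_i\le(32\Delta)^{-k}.\tag{3}$$

Fix the tuple and the other bits of $z$. From now on, cells and boxes are those of $j_1,\dots,j_k$. Only the players in the cells of $j_i$ matter for $\iota_i$, since the inputs of the rest of team $i$ are fixed.

**Step 2: A message for every role.** Condition on the set of IDs in each row cell, the set of ordered ID pairs in each column cell, and the ID of every vertex outside the cells. Let $x_r$ be the ID of the crowd row $r$, and let $w_i$ be the ID pair of $(j_i^0,j_i^1)$. These are independent and uniform in their cells.

Generate the public entries from a matrix $X$ indexed by IDs, all of whose $n^2$ entries are independent Bernoulli$(1/k)$. Write $X_i$ for its part in box $i$, and $X^{\rm out}$ for its part outside all boxes. Call an ID *open* if it lies in some cell or belongs to a public vertex.

Define a list $\Pi_i^+$ of messages for the IDs in the cells of $j_i$:

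- Each ID gives the message it would send if its neighborhood were its row or column of $X$.
- Each ID in the row cell of $r$ also gives its message in the role of $r$. In this role, its input agrees with $X$ on open IDs and with the core neighborhood of $r$ on the other IDs.
- Each ID in the column cell also gives two further messages. In these, its input agrees with $X$ on open IDs and is zero on the other IDs, except that the entry at $u$ is 0 in one message and 1 in the other.

This list has at most $8d\ell$ messages. It is a function of $(X_i,X^{\rm out})$ and *does not depend on $x$ or $w$*.

Let $I_i^+(w)$ be the mutual information between $\Pi_i^+$ and the two columns of $X_i$ at position $w$, with $X^{\rm out}$ fixed and $X_i$ unconditioned. There are $d\ell$ positions, with independent contents. So for every $X^{\rm out}$, Fact 2.4(1) gives
$$\mathbb E_{w_i}I_i^+(w_i)\le8b.\tag{4}$$

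The entries $X[x_r,w_i]$ are not public, so we may set them to their values in the core. For $r\in C_{j_i}$, this means
$$X[x_r,w_i]=\gamma_{z_{j_i}},\qquad X[x_r,w_{i'}]=(0,0)\quad\text{for }i'\ne i,$$
where $\gamma_0=(1,0)$ and $\gamma_1=(0,1)$. With these values, the actual messages of the players in the cells can be read from $\Pi_i^+$ using $x$ and $w$.

Let $\mathcal E$ be the event that the conditions with $i'\neq i$ hold for all crowd rows. It depends only on $(X^{\rm out},x,w)$. Its probability given $(x,w)$ is constant, so conditioning on it leaves $(x,w)$ uniform.

Fix $(X^{\rm out},x,w)$. Let $\varphi_i$ be the information that $\Pi_i^+$ gives about a uniform bit $z_{j_i}$, when $X_i$ is conditioned on $X[x_r,w_i]=\gamma_{z_{j_i}}$ for all $r\in C_{j_i}$. Then $\varphi_i\le1$, and $\varphi_i$ depends only on $X^{\rm out}$, $w_i$ and $(x_r)_{r\in C_{j_i}}$. By data processing,
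$$\mathbb E\prod_i\iota_i\le\mathbb E\Big[\prod_i\varphi_i\ \Big|\ \mathcal E\Big].$$

**Step 3: The effect of $\mathcal E$.** For $r\in C_{j_i}$, let $Z_r$ be the set of IDs $v$ in its cell with $X[v,w_{i'}]=(0,0)$ for all $i'\ne i$. Put $\zeta=(1-1/k)^{2(k-1)}\ge e^{-2}$. Conditioning on $\mathcal E$ has two effects:

- The law of $(X^{\rm out},w)$ acquires the density $\Lambda=\prod_r|Z_r|/(\zeta\ell)$.
- Given $(X^{\rm out},w)$, the $x_r$ are independent and uniform in the sets $Z_r$.

Let $\mathcal G$ be the event that $\Lambda\le e^k$ and $|Z_r|\ge\ell/15$ for all $r$. Under $\mathcal E$, the variables $|Z_r|-1$ are independent $\mathrm{Bin}(\ell-1,\zeta)$, and there are at most $kd$ of them.

We have $\ln\Lambda\le\sum_r(|Z_r|-\zeta\ell)/(\zeta\ell)$. So $\Lambda>e^k$ requires $\sum_r|Z_r|$ to exceed its mean by at least $k\zeta\ell-kd\ge k\ell/10$. By Hoeffding's inequality and (1),
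$$\Pr[\neg\mathcal G\mid\mathcal E]\le e^{-k\ell/(50d)}+kd\,e^{-\Omega(\ell)}\le(64\Delta)^{-k}.\tag{5}$$

**Step 4: The product factors.** Fix $(X^{\rm out},w)$ in $\mathcal G$. Apply Lemma 3.4 to $\Pi_i^+$ and the array $Y=(X[v,w_i])_v$, where $v$ ranges over the sets $Z_r$ with $r\in C_{j_i}$. We do this once for $\gamma_0$ and once for $\gamma_1$, with $p\ge1/(2k)$ and $\ell_0=\ell/15$. By Fact 2.4(5) and the triangle inequality, the average of $\varphi_i$ over the positions $x_r\in Z_r$ is at most
$$\psi_i=\frac{2400\,k}\ell\big(I_i^+(w_i)+d\ln n\big).$$

The sets $Z_r$ depend on the positions $w_{i'}$ of the other teams, but $\psi_i$ depends only on $X^{\rm out}$ and $w_i$. Under the unconditioned law, the $\psi_i$ are therefore independent given $X^{\rm out}$. By (4) and (1), each has conditional mean at most $1/(64e\Delta)$. Together with (5), this gives
$$\mathbb E\Big[\prod_i\varphi_i\ \Big|\ \mathcal E\Big]\le\Pr[\neg\mathcal G\mid\mathcal E]+e^k\,\mathbb E\prod_i\psi_i\le2(64\Delta)^{-k},$$
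which proves (3). ∎

Lemma 3.2 follows from Lemmas 3.3 and 3.5.

### 3.3 The Lower Bound for $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$

*Proof of Theorem 1.* By Claim 3.1, only part 3 remains. We switch the base rows from the no rule to the yes rule one at a time, and show that each switch changes the acceptance probability by $O(n^{-2})$.

Consider the switch at row $u$, and fix the choices of all other rows. By Claim 3.1, at a cost of $n^{-3}$ we may assume that they create at most $6N$ leaves. The limit of $7N$ is then never exceeded.

Let $g(\theta)$ be the expectation of $F$ when $u$ detaches each edge independently with probability $\theta$. This is a polynomial of degree at most $\Delta$. If $u$ instead detaches one uniformly random edge, the expectation is $g(0)+g'(0)/\Delta$. The switch therefore changes the acceptance probability by exactly
$$\frac1{2\Delta}\Big(g'(0)-\sum_i\lambda_i\frac{g(t_i)-g(0)}{t_i}\Big).\tag{6}$$

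We next bound the finite differences of $g$. Fix $0\le\theta\le\theta+kh\le1$, and give each base edge of $u$ an independent uniform label in $[0,1]$. Obtain $H$ by detaching the edges with labels below $\theta$. Let $J_i$ be the set of hubs whose edges have labels in $[\theta+(i-1)h,\theta+ih)$.

Two rows share at most one hub, so the crowds are disjoint and Lemma 3.2 applies. Also, the expectation of $F(H_y)$ over the labels is $g(\theta+|y|h)$. Hence
$$\Big|\sum_{i=0}^k(-1)^i\binom ki g(\theta+ih)\Big|\le2^{-k}.$$

By Proposition 2.1, $g=P+R$, where $\deg P<k$ and $|R|\le6\cdot2^{-k}$ on $[0,1]$. The contribution of $P$ to (6) is zero by Proposition 2.3. Since $R$ has degree at most $\Delta$, Fact 2.2 bounds its contribution by
$$\frac1{2\Delta}\big(2\Delta^2+18k^2\big)\cdot6\cdot2^{-k}\le12\Delta\,n^{-3}\le n^{-2}.$$
Summing over the $N\le n$ switches completes the proof. ∎

## 4 Lower Bounds for Vertex Deletion and Additive Parameters

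We now derive Results 1 and 2, and the lower bound in Result 3.

**Theorem 2.** *Let $1\le\alpha\le n^{1/6}/\log^3n$. Any public-coin protocol that $\alpha$-approximates $\mu$, or $\mathrm{del}_{\mathcal P}$ for a fixed non-trivial hereditary $\mathcal P$, on $n$-vertex graphs has sketches of $\Omega\big(n/(\alpha^4\log^6n)\big)$ bits.*

**Theorem 3.** *Let $f$ be an additive Lipschitz parameter that is not a multiple of the number of vertices. There is $\varepsilon>0$ such that any public-coin protocol estimating $f$ within $\pm\varepsilon n$ has sketches of $\Omega(n/\log^6n)$ bits.*

Both theorems use the same reduction. Fix a graph $T$ with at least two vertices and a vertex $v$ of $T$, and put $B=T-v$. Let $n'=\lfloor n/|T|\rfloor$.

> **Reduction from Theorem 1.** Given $G$ with $n'$ rows and $n'$ columns, form $G^T$ as follows.
>
> 1. Keep the rows, and replace each column by a copy of $B$.
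> 2. For each edge $(r,j)$ of $G$, join $r$ to the neighbors of $v$ in the copy that replaces $j$.
> 3. Add isolated vertices to reach $n$ vertices.

**Lemma 4.1.** *A $b$-bit protocol on $G^T$ can be simulated on $G$ with $|T|b$ bits per vertex. If $G-K$ consists of isolated vertices and $M$ isolated edges, then deleting at most $|T||K|$ vertices from $G^T$ leaves a disjoint union of $M$ copies of $T$, some copies of $B$, and isolated vertices.*

*Proof.* Each row knows its neighborhood in $G^T$, and each column knows the neighborhoods of all vertices in its copy. The referee simulates the added isolated vertices. For the second statement, delete the rows of $K$ and the copies of the columns of $K$. ∎

*Proof of Theorem 2.* By Ramsey's theorem, $\mathcal P$ contains all edgeless graphs or all complete graphs. Players can complement their neighborhoods, so we may assume the former.

Choose $T$ with the fewest vertices such that, for some $t$, the disjoint union of $t$ copies of $T$ is not in $\mathcal P$. Then $|T|\ge2$. By minimality, every disjoint union of copies of $B$ is in $\mathcal P$. By heredity, so is every such union with isolated vertices added.

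Apply Theorem 1 with $n'$ and with gap parameter $200|T|\alpha$, which is in its range for large $n$. The following bounds hold with probability $1-o(1)$.

- Under $\mathcal D_{\rm no}$, Lemma 4.1 gives $\mathrm{del}_{\mathcal P}(G^T)\le n'/(200\alpha)$.
- Under $\mathcal D_{\rm yes}$, the graph $G^T$ contains an induced disjoint union of at least $n'/60$ copies of $T$. A valid deletion set meets all but at most $t-1$ of them, so $\mathrm{del}_{\mathcal P}(G^T)\ge n'/100$.

An $\alpha$-approximation therefore distinguishes the two distributions with advantage $1/3-o(1)$, and part 3 of Theorem 1 gives the bound. For $\mu$, take $T$ to be a single edge; the same two inequalities hold. ∎

*Proof of Theorem 3.* Subtract a multiple of $|V|$ so that $f$ vanishes on a single vertex. The parameter remains additive and Lipschitz, say with constant $c_f$. Choose $T$ with the fewest vertices such that $\delta=|f(T)|>0$. Then $|T|\ge2$ and $f(B)=0$.

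Apply Theorem 1 with a constant $\alpha\ge\max\{1,240c_f|T|/\delta\}$. The disjoint union in Lemma 4.1 has value $Mf(T)$, and restoring the deleted vertices changes this by at most $\delta n'/240$. With probability $1-o(1)$, we thus have $|f(G^T)|\le\delta n'/240$ under $\mathcal D_{\rm no}$ and $|f(G^T)|\ge3\delta n'/240$ under $\mathcal D_{\rm yes}$. An estimate with $\varepsilon=\delta/(500|T|)$ separates the two cases. ∎

## 5 A Protocol for Estimating Matching Size

The following theorem completes Result 3, because $\sqrt n/\alpha\le n/\alpha^4$ when $\alpha\le n^{1/6}$.

**Theorem 4.** *For $1\le\alpha\le\sqrt n$, there is a public-coin protocol that $\alpha$-approximates $\mu$ and $\mathrm{vc}$ using sketches of $\widetilde O(n/\alpha^4+\sqrt n/\alpha)$ bits.*

Let $L=C\ln n$ for a large constant $C$. We first solve a gap problem.

**Lemma 5.1.** *Let $\alpha\ge L^3$, $\kappa\geq1$ and $\tau=\kappa/\alpha$. There is a protocol with sketches of $\widetilde O(1+\kappa/\alpha^4+\sqrt\kappa/\alpha)$ bits that answers "large" if $\mu(G)\ge\kappa$ and "small" if $\mathrm{vc}(G)\le\tau$, in each case with probability at least $0.9$.*

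If $\tau<1$, it suffices to test whether $G$ has an edge, so assume $\kappa\ge\alpha$. Set
$$D=\alpha^2/L^3,\qquad\Gamma=\alpha^3/L^4,\qquad q=L^2/\alpha,\qquad t=2/\sqrt\kappa,\qquad\Delta_i=\tau/2^i.$$
The *phases* are the indices $i\ge0$ with $\Delta_i\ge\Gamma$.

> **Public coins.** Independently sample vertex sets $S$ at rate $q$, $U$ at rate $t$, and $R_i$ at rate $L/\Delta_i$ for each phase. Also *mark* each ordered pair of vertices independently with probability $L/D$.
>
> **Players.** A vertex of degree greater than $\tau$ only announces this fact. Any other vertex $v$ reports its neighbors in $U$ and in the sets $R_i$, and its neighbors $w\in S$ for which $(v,w)$ is marked.
>
> **Referee.**
>
> 1. Delete the vertices of degree greater than $\tau$ to obtain $G_0$. In phase $i$, obtain $G_{i+1}$ by deleting the vertices with at least $3L/8$ neighbors in $R_i\cap V(G_i)$. Call the final graph $G'$. If more than $\kappa/10$ vertices were deleted in total, answer "large".
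> 2. Work in $G'$. A vertex $w$ *passes* if at most $2L$ of its neighbors $v$ have $(v,w)$ marked. A *sentinel* is a vertex of $S$ that passes. A vertex is *good* if it has degree at most $D$ and no sentinel neighbor, and *bad* otherwise.
> 3. Answer "large" if $U$ contains at least $t\kappa/10$ bad vertices, or two adjacent good vertices. Otherwise answer "small".

*Proof of Lemma 5.1.* The reports determine $V(G')$, the sentinels, and the entire $G'$-neighborhood of each vertex of $U\cap V(G')$. So the referee can carry out these steps.

A vertex reports each of its neighbors independently with probability at most $p=2L/\Gamma+qL/D+t=\widetilde O(\alpha^{-3}+\kappa^{-1/2})$. With high probability no vertex reports more than $2p\tau+L$ neighbors. We truncate messages at this length, which gives the claimed size.

By Chernoff bounds, the following also hold with high probability.

- (a) Each $G_i$ has maximum degree at most $\Delta_i$, and phase $i$ deletes only vertices of degree at least $\Delta_i/4$. In particular, $G'$ has maximum degree at most $\Gamma$.
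- (b) Every vertex of $G'$ of degree at most $D$ passes, and no vertex of degree greater than $4D$ passes.
- (c) Every vertex of $G'$ with more than $L/q$ passing neighbors has a sentinel neighbor.

Note that $U$ is independent of $G'$ and of which vertices are good.

*Suppose $\mu(G)\ge\kappa$.* If Step 1 does not answer "large", then $\mu(G')\ge0.9\kappa$. If there are at least $\kappa/5$ bad vertices, then $U$ contains at least $t\kappa/10$ of them with probability $1-o(1)$. Otherwise, there are at least $0.7\kappa$ disjoint edges between good vertices. One of them lies inside $U$ with probability at least $1-e^{-0.7t^2\kappa}>0.93$.

*Suppose $G$ has a vertex cover $K$ of size at most $\tau$.* All vertices of degree greater than $\tau$ lie in $K$. By (a), $G_i$ has at most $\tau\Delta_i$ edges, so each phase deletes at most $8\tau$ vertices. In total, $O(\tau\log n)\le\kappa/10$ vertices are deleted.

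Similarly, at most $2\tau\Gamma/D=2\kappa/L$ vertices of $G'$ have degree greater than $D$. A vertex with a sentinel neighbor either lies in $K$ or is adjacent to a sentinel in $K$. By (b), the expected number of such vertices is at most $\tau+4q\tau D\le5\kappa/L$. By Markov's inequality, $U$ contains $t\kappa/10$ bad vertices with probability $O(1/L)$.

Finally, (b) and (c) imply that a good vertex has at most $L/q$ good neighbors. Since $K$ covers all edges, at most $\tau L/q=\kappa/L$ edges join two good vertices. The probability that $U$ contains one of them is at most $t^2\kappa/L=4/L$. The referee thus answers "small" with probability $1-o(1)$. ∎

*Proof of Theorem 4.* If $\alpha<8L^3$, every vertex sends its whole neighborhood. Otherwise, run Lemma 5.1 with parameter $\alpha/8$ for every power of two $\kappa\le n$, taking the majority of $O(\log n)$ repetitions. With high probability all these tests are correct.

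If no test answers "large", then $G$ is edgeless and we output 0. Otherwise, let $\kappa$ be the largest value that does. Then $\mu<2\kappa$ and $\mathrm{vc}>8\kappa/\alpha$, so
$$4\kappa/\alpha<\mu\le\mathrm{vc}<4\kappa.$$
Hence $4\kappa/\alpha$ is an $\alpha$-approximation of both quantities. ∎
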